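# Interactive Debiased Machine Learning for Covariate Shifts: Sharp Communication Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiased estimators under covariate shift combine a training sample with a target sample, and the two often belong to different sites. We ask how many bits each site must send when they may exchange messages for any number of rounds. Suppose there are $T$ training and $N$ target observations, and the regression is $s$-sparse in a dictionary of $p$ functions. If the target site sends $k\log p$ bits, the minimax squared error is of exact order
$$
\frac1N+\frac sT\left(\frac1{k^{1/2}}+\frac{\log p}{k}\right)
$$
over a wide range of budgets for the training site. This expression interpolates between the plug-in rate and the parametric rate.

Two messages attain the rate, with an unknown Gram matrix and no sparsity of the Riesz representer. Further rounds do not improve it. With comparable sample sizes and at most $p^{1-\delta}$ bits in total, root-$N$ accuracy requires order $s\log p$ bits from the training site and order $s(s+\log p)\log p$ bits from the target site. These orders suffice. A target budget of any larger order gives valid confidence intervals and, for fixed covariate distributions, the asymptotic variance of the pooled estimator.

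## 1 Introduction

A regression fitted in one population is often used to estimate an average in another. The labelled data may belong to a trial sponsor or a model vendor, and the target covariates to a hospital or an agency. In that case the data cannot simply be merged. The plug-in estimator is easy to compute across sites, since only the fitted model has to travel, but it inherits the regularization bias of that model.

Chernozhukov, Newey, Newey, Singh and Syrgkanis (2023) remove this bias with a Riesz representer estimated from both samples. Their lasso criterion takes a Gram matrix from the training data and a vector of $p$ moments from the target data. Implemented directly, it transfers at least $p$ numbers, even when the model has only $s$ coefficients. We ask how much of this transfer is needed if the sites may respond to each other.

The answer is asymmetric. The training site must send about as many bits as it takes to describe its model. The target site must describe about $s^2$ of its moments, far more than the model contains. We determine the minimax rate up to constants, including all logarithmic factors, down to a target budget of a few numbers.

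In the optimal procedure, the target site evaluates the model and returns a random sample of its moments. The training site discards the moments that contribute little to the parameter, and fits a Riesz lasso to the rest. Section 2 presents the procedure and its theory, and the appendices contain the proofs.

This work adds to the literature on transporting estimates with summary statistics (Han et al., 2021; Sheng et al., 2026), where the target site reports prespecified covariate moments. Communication lower bounds for sparse models are known when many machines sample one population (Braverman et al., 2016; Acharya et al., 2022), and when machines hold different features of the same units (Chen and Zhang, 2026). Gopalan et al. (2025) study expectations over two distributions held by two parties who can sample them freely. In our problem such a training site could simply send the true regression. The quadratic cost arises because a finite sample does not reveal where the small coefficients are.

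Our estimator draws on the Riesz lasso (Chernozhukov et al., 2022; Bradic et al., 2019), residual balancing (Athey et al., 2018), debiased coordinates (Zhang and Zhang, 2014; Javanmard and Montanari, 2014), and weighted sampling for inner products (Daliri et al., 2023). Thresholding to estimate a sum of sparse means, with its change of regime at $s^2$ coordinates, appears in Collier et al. (2017).

Our lower bound starts from the reduction of interactive testing to a loss of mutual information, and its tensorization (Liu et al., 2017; Hadar et al., 2019; Liu, 2021). The principle that an index costs its logarithm underlies lopsided disjointness (Pătraşcu, 2011) and lifting theorems (Göös et al., 2017). Sawettamalya and Yu (2026) give related bounds for gap majority. The inequality needed here, Lemma 4, treats the two budgets separately, and its leading term depends on the second moment of a likelihood ratio rather than its supremum. The latter property removes the logarithmic gaps.

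## 2 The method and theory

### 2.1 Parameters of interest and protocols

The training site holds $(Y_t,X_t)$ for $t=1,\dots,T$, and the target site holds $Z_1,\dots,Z_N$. As in Chernozhukov et al. (2023), the parameter is
$$
\theta_0=E\{m(Z,\gamma_0)\},\qquad \gamma_0(X)=E(Y\mid X),
$$
where the known formula $m$ is linear in its second argument. For a known dictionary $b=(b_1,\dots,b_p)^\top$, write
$$
\gamma_0=b^\top\beta,\qquad Q=E\{b(X)b(X)^\top\},\qquad M_j=E\{m(Z,b_j)\}.
$$
Then $\theta_0=M^\top\beta$, and each site has information about one factor.

**Example 1 (Transported means and effects).** The formula $m(z,\gamma)=\gamma(z)$ gives the mean outcome in the target population. If the first component of $X$ is an unconfounded binary treatment, $m(z,\gamma)=\gamma(1,z)-\gamma(0,z)$ gives the average effect in that population.

In a *protocol*, the sites exchange bits. The transcript so far determines who speaks next. Each bit may depend on the speaker's data, the transcript, and private or shared randomness. At the end, a designated site computes $\hat\theta$ from everything it knows. The protocol has budgets $(B_1,B_2)$ if the training site never sends more than $B_1$ bits in total and the target site never sends more than $B_2$. Rounds and computation are unrestricted.

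### 2.2 Debiased estimation with two messages

Fix a reply size $k\ge1$ and a pilot fraction $\nu\in(0,1/2]$. Each site splits its data into a pilot sample, of size $T_0=\lfloor\nu T\rfloor$ or $N_0=\lfloor \nu N\rfloor$, and a main sample, of size $T_1$ or $N_1$. Let $E_{T_0}$, $E_{T_1}$ and $E_{N_1}$ denote the corresponding averages, and let $\hat Q_0$ and $\hat Q_1$ be the pilot and main Gram matrices. Put
$$
\varepsilon=\left(\frac{\log p}{T_0}\right)^{1/2},\qquad \varepsilon'=\left(\frac{\log p}{N_0}\right)^{1/2},\qquad \lambda=(s^2k)^{-1/4}.
$$
The sparsity $s$ and the constant $C_0$ below are those of Assumption 1. For a vector $v$, define
$$
\rho(v;\hat Q)\in\arg\min_\rho\ \{\rho^\top\hat Q\rho-2v^\top\rho+\varepsilon^2\|\rho\|_1^2\}.
$$
This is a Riesz lasso whose penalty level, $\varepsilon^2\|\rho\|_1$, adapts to the scale of $v$.

*First message.* The training site minimizes $E_{T_0}\{(Y-b^\top\beta')^2\}+2r\|\beta'\|_1$ over $\beta'$, with $r=10C_0^2\varepsilon$. It keeps the $s$ coefficients of largest magnitude, clips them to $[-C_0,C_0]$, and rounds them to multiples of $1/p$. It sends the resulting vector $\hat\beta$. Write $\hat\gamma=b^\top\hat\beta$.

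*Second message.* The target site soft-thresholds the pilot mean of each $m(Z,b_j)$ at $5C_0\varepsilon'$, and rounds it toward zero to a multiple of $1/p$. Call the result $\bar M_j$. It draws independent indicators $A_j$ with success probabilities
$$
\pi_j=\min(1,k\bar M_j^2).
$$
It sends the pairs $(j,\bar M_j)$ with $A_j=1$, up to a maximum of $2C_0^2k$ pairs. It also sends the main-sample mean $\bar m$ and variance $\hat s_m^2$ of $m(Z,\hat\gamma)$, rounded to multiples of $1/p$.

*Estimation.* For each index received, the training site computes
$$
\tilde\beta_j=\hat\beta_j+\rho(e_j;\hat Q_0)^\top E_{T_0}\{b\,(Y-\hat\gamma)\},
$$
where $e_j$ is the $j$th unit vector. It sets $F_j=1$ if
$$
\hat\beta_j\ne0\quad\text{or}\quad |\bar M_j|\max(1,T_0^{1/2}|\tilde\beta_j|)>\lambda,
$$
and $F_j=0$ otherwise. Let $\tilde M_j=A_jF_j\bar M_j/\pi_j$, which is zero for indices not received, and let $\hat\alpha=b^\top\rho(\tilde M;\hat Q_1)$. The estimator and its variance estimator are
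$$
\hat\theta=\bar m+E_{T_1}\{\hat\alpha\,(Y-\hat\gamma)\},\qquad
\hat V=\hat s_m^2+\frac NT E_{T_1}\{\hat\alpha^2(Y-\hat\gamma)^2\}.
$$
The two messages have $O(s\log p)$ and $O(k\log p)$ bits.

### 2.3 Large sample theory with two messages

All quantities may depend on $N$, and limits are taken as $N\to\infty$. Let $U=Y-\gamma_0(X)$.

**Assumption 1 (Sparse covariate shift model).** For a constant $C_0\ge16$ and an integer $s\ge1$:

a) The samples are mutually independent, and each is independent and identically distributed.

b) The regression is $\gamma_0=b^\top\beta$, with $\|\beta\|_2\le C_0$ and $\sum_j\min(1,T^{1/2}|\beta_j|)\le s$.

c) All $|b_j(X)|$ and $|m(Z,b_j)|$ are at most $C_0$, and the eigenvalues of $Q$ lie in $[1/C_0,C_0]$.

d) $E\{m(Z,\gamma)^2\}\le C_0E\{\gamma(X)^2\}$ for every $\gamma$ in the span of $b$.

e) $E(U^4\mid X)\le C_0$ and $E\{m(Z,\gamma_0)^4\}\le C_0$.

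Part b) is a capped $\ell_1$ condition, as in Zhang and Zhang (2014). It covers exact and approximate sparsity. Nothing is assumed about the sparsity of $M$, $Q^{-1}$ or the representer.

**Assumption 2 (Growth).** The ratio $N/T$ converges to $\xi\in[0,\infty)$, and $s\log p=o(T^{1/2})$. Moreover, $T\le p$ and $s^2\le p^{1-\delta}$ for a constant $\delta\in(0,1)$.

The condition on $s\log p$ is the usual one for root-$n$ inference with an unknown Gram matrix (Cai and Guo, 2017). The cost of a short reply is measured by
$$
\psi=\psi(k)=\frac{s}{k^{1/2}}+\frac{s\log p}{k}.
$$

**Lemma 1 (Expansion).** Let Assumptions 1 and 2 hold, with $\nu N\to\infty$ and $s\log p=o(T_0^{1/2})$. Outside an event of probability at most $1/(256k)+o(1)$, uniformly over the model, $E_{T_1}(\hat\alpha^2)=O_p(1+\psi)$ and
$$
\hat\theta=E_{N_1}\{m(Z,\gamma_0)\}+E_{T_1}(\hat\alpha U)+O_p\left\{\left(\frac{\psi}{\nu T}\right)^{1/2}+\frac{s\log p}{\nu(NT)^{1/2}}\right\}+o_p(N^{-1/2}).
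$$

Inference follows when $\psi/T$ is negligible relative to $1/N$.

**Theorem 1 (Inference from two messages).** Let Assumptions 1 and 2 hold, with $\operatorname{var}\{m(Z,\gamma_0)\}$ bounded away from zero. Suppose $k\to\infty$ and $\psi N/T\to0$. Let $\nu\to0$ slowly enough that $\nu N\to\infty$ and $\psi N/T+s\log p/T^{1/2}=o(\nu)$. Then $(N/\hat V)^{1/2}(\hat\theta-\theta_0)$ is asymptotically standard normal.

Suppose also that $m$, the laws of $X$ and $Z$, and the sequence $b_1,b_2,\dots$ do not depend on $N$. Let $\alpha_0$ be the Riesz representer in the closed span of that sequence. Then
$$
\hat\theta=\frac1N\sum_{i=1}^Nm(Z_i,\gamma_0)+\frac1T\sum_{t=1}^T\alpha_0(X_t)U_t+o_p(N^{-1/2}),
$$
and $\hat V=\operatorname{var}\{m(Z,\gamma_0)\}+\xi E\{\alpha_0(X)^2\operatorname{var}(Y\mid X)\}+o_p(1)$.

These are the expansion and variance that Chernozhukov et al. (2023) obtain from pooled data.

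### 2.4 Minimax theory with unrestricted interaction

Let $\mathcal R(B_1,B_2)$ be the infimum of the radii $t$ with the following property. For every dictionary and formula, some protocol with budgets $(B_1,B_2)$ has $\Pr(|\hat\theta-\theta_0|>t)\le1/10$ under all distributions satisfying Assumption 1. The symbols $\lesssim$ and $\asymp$ refer to large $N$, with constants depending only on $C_0$, $\xi$ and $\delta$.

**Theorem 2 (Minimax rate).** Let Assumption 2 hold. There is a constant $C_1\ge1$, depending only on $C_0$, with the following property. If $B_1\ge C_1s\log p$, $B_2\ge C_1\log p$ and $\{1+\psi(B_2/\log p)\}B_1\le p^{1-\delta}$, then
$$
\mathcal R(B_1,B_2)^2\asymp\frac1N+\frac sT\left\{\left(\frac{\log p}{B_2}\right)^{1/2}+\frac{\log^2p}{B_2}\right\}.
$$
The protocol of Section 2.2 attains this rate. The lower bound holds already for a transported mean with known $Q=I$, bounded noise, and density ratio in $[1/2,2]$.

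If $B_1\asymp s\log p$, the upper restriction on $B_1$ holds automatically after halving $\delta$. Some restriction is needed, because the training site could otherwise send its whole sample.

The square root has a simple interpretation. Spread the shift evenly over $K$ coordinates, of which $s$ have coefficients of size $T^{-1/2}$. These coefficients move $\theta_0$ by about $s/(KT)^{1/2}$, but they are too small for the training site to locate. If the target site names $k$ shifted coordinates, the sum of their standardized estimates has mean $ks/K$ and standard deviation $k^{1/2}$. The effect is therefore hidden when $K\gg sk^{1/2}$. Theorem 2 shows that no interactive strategy does better.

**Theorem 3 (Budgets for root-$N$ accuracy).** Let Assumption 2 hold with $\xi>0$ and $s\to\infty$, and let $B_1+B_2\le p^{1-\delta}$. If $\mathcal R(B_1,B_2)=O(N^{-1/2})$, then
$$
\liminf\frac{B_1}{s\log p}>0,\qquad \liminf\frac{B_2}{s(s+\log p)\log p}>0 .
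$$
Conversely, the second condition and $B_1\ge C_1s\log p$ imply $\mathcal R(B_1,B_2)=O(N^{-1/2})$.

Within this range, extra bits from one site cannot replace missing bits from the other. The next result uses the approximate sparsity condition of Chernozhukov et al. (2023).

**Corollary 1 (Approximate sparsity).** Let $N/T\to\xi\in(0,\infty)$, $T\le p$ and $\log p=N^{o(1)}$. In place of the capped $\ell_1$ bound, assume that for every $j\ge1$ some $j$-sparse vector is within Euclidean distance $C_0j^{-\zeta}$ of $\beta$, where $\zeta>1/2$ is fixed. Then root-$N$ accuracy is attained with
$$
B_1=O(N^{1/(2\zeta+1)}\log p),\qquad B_2=O(N^{2/(2\zeta+1)}\log p).
$$
It is unattainable if $B_2=o(N^{2/(2\zeta+1)}\log p)$ and $B_1\le p^{1-\delta}$.

## 3 Discussion

Shipping a sparse model costs order $s\log p$ bits. With comparable sample sizes, removing its bias costs a further factor of $s+\log p$, and the target site bears that cost. Extra training data reduce it: by Theorem 2, root-$N$ accuracy calls for $k$ of order $1+(sN/T)^2+(sN/T)\log p$.

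Our protocol takes $s$ and $C_0$ as known, and we assume that the regression lies in the span of the dictionary. We do not determine the rate when $B_1$ is close to $p$. The least favorable representers at the root-$N$ threshold have about $s(s+\log p)$ nonzero coefficients. How much can be saved when the representer is much sparser and $Q$ is unknown remains open.

## A Proof of Theorem 1

### A.1 The Riesz lasso

Assumption 1c)–d) gives $|M^\top v|\le C_0\|v\|_2$ for all $v$, so $\|M\|_2\le C_0$.

We use a standard maximal inequality. Let $W_1,\dots,W_n$ be independent copies of $W\in\mathbb R^p$ with $E\|W\|_\infty^2\le a^2$, and let $D=\|n^{-1}\sum_iW_i-EW\|_\infty$. Symmetrization and Hoeffding's lemma give $ED\le4a(\log p/n)^{1/2}$. The Efron–Stein inequality gives $\operatorname{var}(D)\le2a^2/n$. Hence
$$
ED^2\lesssim a^2\log p/n,\qquad \Pr\{D>5a(\log p/n)^{1/2}\}\le2/\log p. \tag{1}
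$$

**Lemma 2 (Balance).** Let $\hat Q$ be the Gram matrix of $n\ge T_0$ training observations. For a fixed $v$, put $\hat\rho=\rho(v;\hat Q)$, $\rho^*=Q^{-1}v$ and $G=\hat\rho^\top\hat Q\hat\rho+\varepsilon^2\|\hat\rho\|_1^2$. Then
$$
\|\hat Q\hat\rho-v\|_\infty\le\varepsilon G^{1/2},\qquad G\le\rho^{*\top}\hat Q\rho^*+\varepsilon^{-2}\|(\hat Q-Q)\rho^*\|_\infty^2 .
$$
The last two terms have expectations $O(\|v\|_2^2)$ and $O(\|v\|_2^2T_0/n)$.

*Proof.* The first-order condition is $v-\hat Q\hat\rho=\varepsilon^2\|\hat\rho\|_1z$, where $z$ is a subgradient of the $\ell_1$ norm at $\hat\rho$. This gives the first inequality, and also
$$
G=v^\top\hat\rho=\rho^{*\top}\hat Q\hat\rho+\{(Q-\hat Q)\rho^*\}^\top\hat\rho .
$$
The Hölder and Cauchy–Schwarz inequalities bound the right side by $G^{1/2}$ times the square root of the claimed bound on $G$. For the expectations, use $\rho^{*\top}Q\rho^*\le C_0\|v\|_2^2$ and apply (1) to $W=b\,b^\top\rho^*$. ∎

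### A.2 Expansion

*Proof of Lemma 1.* Write $\Delta=\beta-\hat\beta$. Define $\tilde\beta_j$ and $F_j$ for all $j$; they depend only on the pilot samples.

1. *Pilot estimates.* By (1), applied also to the $p^2$ entries of $bb^\top$, there is a pilot event $\mathcal E$ of probability $1-O(1/\log p)$ on which $\|E_{T_0}(bU)\|_\infty\le r/2$, all entries of $\hat Q_0-Q$ are $O(\varepsilon)$, and
$$
|\bar M_j|\le|M_j|\ \text{ for all }j,\qquad\|\bar M-M\|_\infty\lesssim\varepsilon'. \tag{2}
$$
Let $S=\{j:|\beta_j|\ge T^{-1/2}\}$. Then $|S|\le s$, $\|\beta_{S^c}\|_1\le sT^{-1/2}$ and $\|\beta_{S^c}\|_2^2\le s/T$.

   Let $d$ be the lasso solution minus $\beta$, and put $y=\|d\|_2+(s/T)^{1/2}$. On $\mathcal E$, comparing objective values gives
$$
d^\top\hat Q_0d+r\|d\|_1\le4r(\|d_S\|_1+\|\beta_{S^c}\|_1)\le4rs^{1/2}y .
$$
Thus $\|d\|_1\le4s^{1/2}y$ and $\|d\|_2^2\lesssim\varepsilon s^{1/2}y+\varepsilon sy^2$. Since $s\varepsilon\to0$, we obtain $y\lesssim s^{1/2}\varepsilon$.

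   Keeping the $s$ largest entries moves the lasso solution by at most its distance from $\beta_S$, in either norm. Clipping does not increase the error, and rounding changes $s$ entries by at most $1/p$. Therefore, on $\mathcal E$,
$$
\|\Delta\|_2\lesssim s^{1/2}\varepsilon,\qquad\|\Delta\|_1\lesssim s\varepsilon . \tag{3}
$$

2. *Debiased coordinates.* With $\rho_j=\rho(e_j;\hat Q_0)$,
$$
\tilde\beta_j-\beta_j=(\hat Q_0\rho_j-e_j)^\top\Delta+E_{T_0}(\rho_j^\top b\,U).
$$
The vector $\rho_j$ depends only on covariates. By Lemma 2 and (3),
$$
E\{(\tilde\beta_j-\beta_j)^21_{\mathcal E}\}\lesssim s^2\varepsilon^4+1/T_0\lesssim1/T_0 . \tag{4}
$$

3. *Screening.* On $\mathcal E$,
$$
\sum_jF_j\le2s+\lambda^{-2}\sum_{j\notin S}M_j^2(1+T_0\tilde\beta_j^2).
$$
By (4), $E(1_{\mathcal E}\sum_jF_j)\lesssim s+\lambda^{-2}\le k\psi$.

   Let $M_j^\circ=F_j\bar M_j$. If $F_j=0$, then $\Delta_j=\beta_j$, $|\bar M_j|\le\lambda$ and $|\bar M_j\tilde\beta_j|\le\lambda T_0^{-1/2}$. Using (4) and $s^2\lambda^2\le\psi$,
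$$
|(M^\circ-\bar M)^\top\Delta|\le\lambda\sum_{j\in S}(T_0^{-1/2}+|\tilde\beta_j-\beta_j|)+\lambda\|\beta_{S^c}\|_1=O_p\{(\psi/T_0)^{1/2}\}.
$$

4. *Sampling.* Condition on pilot samples in $\mathcal E$. The count $\sum_jA_j$ has mean and variance at most $C_0^2k$. It exceeds the cap with probability at most $1/(C_0^2k)\le1/(256k)$, so it suffices to analyze the uncapped procedure.

   The $\tilde M_j$ are then independent, with means $M_j^\circ$ and variances at most $F_j/k$. Step 3 and (3) give
$$
\|\tilde M-M^\circ\|_2^2=O_p(\psi),\qquad(\tilde M-M^\circ)^\top\Delta=O_p\{(\psi/T_0)^{1/2}\}. \tag{5}
$$
Let $\hat\rho=\rho(\tilde M;\hat Q_1)$, with $G$ as in Lemma 2. Since $\tilde M$ is independent of the main sample and $\|M^\circ\|_2\le C_0$, we have $E_{T_1}(\hat\alpha^2)\le G=O_p(1+\psi)$.

5. *Decomposition.* Up to a rounding error of $1/p$, the difference $\hat\theta-E_{N_1}\{m(Z,\gamma_0)\}-E_{T_1}(\hat\alpha U)$ equals
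$$
[M-E_{N_1}\{m(Z,b)\}]^\top\Delta+(\hat Q_1\hat\rho-\tilde M)^\top\Delta+(\tilde M-\bar M)^\top\Delta+(\bar M-M)^\top\Delta .
$$
Given the pilot samples, the first term is centered with variance $O(\|\Delta\|_2^2/N)=o_p(1/N)$. By Lemma 2, the second is $O_p\{(1+\psi)^{1/2}s\varepsilon^2\}$. Steps 3 and 4 bound the third. The fourth is $O_p(s\varepsilon\varepsilon')$ by (2) and (3). The claim follows because $s\varepsilon^2\le T_0^{-1/2}$ and $\varepsilon\lesssim\varepsilon'$. ∎

### A.3 Main result

*Proof of Theorem 1.* The choice of $\nu$ makes the remainder in Lemma 1 $o_p(N^{-1/2})$. Write $\sigma^2(X)=\operatorname{var}(Y\mid X)$ and
$$
V_N=\operatorname{var}\{m(Z,\gamma_0)\}+(N/T)E_{T_1}(\hat\alpha^2\sigma^2).
$$

1. *Normality.* We have $GN/T=O_p(1)$ and $\max_t\hat\alpha(X_t)^2\le C_0^2G/\varepsilon^2$. Hence
$$
N^2T^{-3}E_{T_1}(\hat\alpha^4)\lesssim(GN/T)^2/\log p=o_p(1). \tag{6}
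$$
Condition on the pilot samples, the $A_j$, and all training covariates. After centering and scaling by $N^{1/2}$, the leading terms in Lemma 1 form a sum of independent variables with variance $V_N\{1+o(1)\}$. Assumption 1e) and (6) verify Lyapunov's condition in probability. So $(N/V_N)^{1/2}(\hat\theta-\theta_0)$ is asymptotically standard normal.

2. *Variance estimation.* Assumption 1d)–e) and (3) give $\hat s_m^2=\operatorname{var}\{m(Z,\gamma_0)\}+o_p(1)$. By (6) and the conditional Chebyshev inequality, $(N/T)E_{T_1}\{\hat\alpha^2(U^2-\sigma^2)\}=o_p(1)$. Also,
$$
(N/T)E_{T_1}\{\hat\alpha^2(b^\top\Delta)^2\}\lesssim(GN/T)\|\Delta\|_1^2=o_p(1).
$$
The Cauchy–Schwarz inequality handles the cross term. Thus $\hat V-V_N=o_p(1)$, which proves the first assertion.

3. *Fixed covariate laws.* If $\xi=0$, then $GN/T=o_p(1)$ and the training terms are negligible. Suppose $\xi>0$, so that $\psi$, $\lambda$ and $\varepsilon'$ tend to zero. On $\mathcal E$,
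$$
|M_j^\circ-M_j|\lesssim\min(|M_j|,\lambda+\varepsilon').
$$
The sequence $(M_j)$ is fixed and square summable. Dominated convergence and (5) give $\|\tilde M-M\|_2=o_p(1)$.

   The projection of $\alpha_0$ on the span of $b$ is $b^\top Q^{-1}M$. Hence the mean square distance between $b^\top Q^{-1}\tilde M$ and $\alpha_0$ is $o_p(1)$. Since $T_0/T_1\to0$, Lemma 2 yields $E_{T_1}(\hat\alpha^2)\le E(\alpha_0^2)+o_p(1)$.

   Fix $\ell$, and let $\alpha_\ell=b^\top\rho^{(\ell)}$ be the projection of $\alpha_0$ on $b_1,\dots,b_\ell$. The balance bound in Lemma 2 gives
$$
E_{T_1}(\alpha_\ell\hat\alpha)=M^\top\rho^{(\ell)}+o_p(1)=E(\alpha_\ell^2)+o_p(1).
$$
Therefore $E_{T_1}\{(\hat\alpha-\alpha_\ell)^2\}\le E(\alpha_0^2)-E(\alpha_\ell^2)+o_p(1)$. Letting $\ell$ grow shows that $E_{T_1}\{(\hat\alpha-\alpha_0)^2\}=o_p(1)$.

   We may thus replace $\hat\alpha$ by $\alpha_0$ in $V_N$ and, by a conditional variance bound, in Lemma 1. The law of large numbers gives the expression for $\hat V$. Finally, because $\nu\to0$, replacing main-sample averages by full-sample averages costs $o_p(N^{-1/2})$. ∎

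## B Proof of Theorem 2

Write $\mathrm{KL}$, $\mathrm{TV}$ and $I$ for relative entropy, total variation and mutual information.

### B.1 Entropy bounds

Let $P_0$ be a law on a finite set $\mathcal X$, with expectation $E_0$. Let $u$ be a law on $\{1,\dots,w\}$ and $v$ a law for $y\in\mathcal X^w$. Put $D_u=\mathrm{KL}(u\|\text{uniform})$ and $D_v=\mathrm{KL}(v\|P_0^w)$. For $h\ge e^2$, define
$$
\tau=h/w,\qquad H=\{j:u_j>\tau\},\qquad c_j=u_j1_{j\notin H}-1/w .
$$

**Lemma 3 (Heavy and light indices).** We have $u(H)\le2D_u/\log h$. If $E_0f=0$ and $|f|\le\eta$, then
$$
\sum_j\{E_vf(y_j)\}^2\le2\eta^2D_v,\qquad \Big|\sum_jc_jE_vf(y_j)\Big|\le2\eta(\tau D_uD_v)^{1/2},
$$
$$
E_v\Big[\Big\{\sum_jc_jf(y_j)\Big\}^2\Big]\le8\eta^2\tau(D_u+D_v).
$$

*Proof.* Write $D_u=w^{-1}\sum_j\Phi(wu_j)$, where $\Phi(t)=t\log t-t+1\ge0$. For $t>h$ we have $\Phi(t)\ge t(\log h)/2\ge1$, which bounds $u(H)$. For $t\le h$ we have $\Phi(t)\ge(t-1)^2/(2h)$. Together these give $\|c\|_2^2\le2\tau D_u$. Directly, $\|c\|_2^2\le\tau+1/w\le2\tau$.

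For any vector $a$, the sum $S=\sum_ja_jf(y_j)$ is sub-Gaussian under $P_0^w$ with variance proxy $\kappa^2=\eta^2\|a\|_2^2$. In particular, $E\exp\{S^2/(4\kappa^2)\}\le2^{1/2}$ under that law. The Donsker–Varadhan inequality gives
$$
|E_vS|\le\kappa(2D_v)^{1/2},\qquad E_vS^2\le4\kappa^2(D_v+1).
$$
Take $a_j=E_vf(y_j)$ for the first displayed claim, and $a=c$ for the other two. ∎

### B.2 Hidden coordinates

Let $0\le L\le\Lambda$ with $E_0L=1$, and let $0<\pi\le1/2$. Independently for $g=1,\dots,K$, draw a uniform index $J_g\in\{1,\dots,w\}$ and an independent Bernoulli$(\pi)$ variable $\iota_g$. Given these, draw independent entries $x_{gj}$, with law $L\,dP_0$ if $\iota_g=1$ and $j=J_g$, and law $P_0$ otherwise. Call the joint law $P$. Let $R$ be the law obtained with $\pi=0$.

**Lemma 4 (Information in a conversation).** Suppose one party holds $J$ and sends at most $B$ bits, and the other holds $x$ and sends at most $B'$ bits. Let $\Pi$ be the transcript of any protocol. For $h\ge e^2$ and $\tau=h/w$, with absolute constants,
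$$
\mathrm{KL}(P_\Pi\|R_\Pi)\lesssim\pi^2E_0(L^2)\left(\frac B{\log h}+\frac Kw\right)+\pi^2\Lambda^2\{\tau(B+B')+(\tau BB')^{1/2}\}, \tag{7}
$$
$$
\mathrm{TV}(P_\Pi,R_\Pi)\lesssim\pi\left\{\frac B{\log h}+\Lambda(\tau BB')^{1/2}+\Lambda(K/w)^{1/2}\right\}. \tag{8}
$$

*Proof.* By convexity we may fix all of the protocol's randomness. The inputs producing a given transcript then form a product set. Given $x$ there are at most $2^B$ transcripts, and given $J$ there are at most $2^{B'}$.

Put $\phi=\pi(L-1)$, $\eta=\pi\Lambda$ and $\sigma^2=E_0\phi^2\le\pi^2E_0L^2$. Then $\phi\ge-1/2$ and $|\phi|\le\eta$. The density of $(J,x)$ under $P$ relative to $R$ is $\prod_g\{1+\phi(x_{gJ_g})\}$. Steps 1–4 prove (7), and step 5 proves (8).

1. *Reduction to one group.* Let $d=E_P\log\{1+\phi(x_{1J_1})\}$. Under $R$, the inputs remain independent given $\Pi$. Mutual information is the smallest divergence from a product law, so the chain rule gives
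$$
\mathrm{KL}(P_\Pi\|R_\Pi)\le Kd-I_P(J;x\mid\Pi)\le\sum_g\{d-I_P(J_g;x_g\mid W_g)\}, \tag{9}
$$
where $W_g=(\Pi,J_{<g},x_{>g})$.

   Under $P$, the variables $J_{>g}$ and $x_{<g}$ are independent given $(J_{\le g},x_{\ge g})$. By the product set property, the conditional probability of each value of $W_g$ given $(J_g,x_g)=(j,y)$ is a function of $j$ times a function of $y$.

   Let $R_g$ be the law obtained by drawing $(J_g,x_g)$ from $R$ and passing it through this channel. Write $E_g$ for its expectation. Under $R_g$, the posterior of $(J_g,x_g)$ given $W_g$ is a product $u\otimes v$.

2. *Budgets.* We have $E_gD_u=I_{R_g}(J_g;W_g\mid x_g)$. This is the minimum, over kernels depending on $x_g$ alone, of the expected divergence of the channel from the kernel. The input law under $R_g$ is at most twice that under $P$. Therefore
$$
E_gD_u\le2I_P(J_g;W_g\mid x_g)=2I_P(J_g;\Pi\mid J_{<g},x_{\ge g})\le2I_P(J_g;\Pi\mid J_{<g},x),
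$$
using independence across groups. Likewise, $E_gD_v\le2I_P(x_g;\Pi\mid x_{>g},J)$. Summing by the chain rule,
$$
\sum_gE_gD_u\le2B,\qquad\sum_gE_gD_v\le2B'. \tag{10}
$$

3. *Information lost in one group.* Define
$$
\phi_1(j)=E_v\phi(y_j),\qquad\phi_2(y)=\sum_ju_j\phi(y_j),\qquad z=1+E_u\phi_1\ge1/2 .
$$
The likelihood ratio of $W_g$ under $P$ relative to $R_g$ is $z$. Under $P$, the posterior is $u_jv(y)\{1+\phi(y_j)\}/z$, with marginals $u(1+\phi_1)/z$ and $v(1+\phi_2)/z$. The $g$th summand in (9) therefore equals
$$
E_P\left(\log\frac{1+\phi_1}z+\log\frac{1+\phi_2}z+\log z\right).
$$
Each of the three terms is a relative entropy or an average of relative entropies. Bounding them by $\chi^2$ divergences shows that the summand is at most
$$
E_g\left\{\frac{\operatorname{var}_u\phi_1+\operatorname{var}_v\phi_2}{z}+(z-1)^2\right\}\le2E_g(E_u\phi_1^2+E_v\phi_2^2).
$$

4. *Heavy indices.* Let $\Gamma=\sum_{j\in H}u_jE_v\{\phi(y_j)^2\}$. By Jensen's inequality and Lemma 3,
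$$
E_u\phi_1^2\le\Gamma+2\eta^2\tau D_v .
$$
Next, split the weights as
$$
u_j=u_j1_{j\in H}+c_j+1/w. \tag{11}
$$
Since $v$ averages to $P_0^w$ under $R_g$, the same two tools give
$$
E_gE_v\phi_2^2\le3E_g\Gamma+24\eta^2\tau E_g(D_u+D_v)+3\sigma^2/w .
$$
To bound $\Gamma$, take $f=\phi^2-\sigma^2$, for which $E_0f=0$ and $|f|\le\eta^2$. Under $R_g$, the quantities $\sum_ju_jE_vf(y_j)$ and $w^{-1}\sum_jE_vf(y_j)$ are conditional expectations of centered variables. Both have mean zero, so (11) gives
$$
E_g\Gamma=\sigma^2E_gu(H)-E_g\sum_jc_jE_vf(y_j)\le\frac{2\sigma^2E_gD_u}{\log h}+2\eta^2E_g\{(\tau D_uD_v)^{1/2}\}.
$$
Sum over $g$, and apply (10) and the Cauchy–Schwarz inequality. This proves (7).

5. *Total variation.* Replace $\pi$ by $t\in[0,\pi]$, and write $P^t$ and $E^t$ for the resulting law and expectation. Let $\mathcal C$ consist of $\iota$ and all $(J_g,x_g)$ with $\iota_g=1$. Sums over $g$ in this step run over groups with $\iota_g=0$.

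   Given $\mathcal C$, these groups follow $R$. Their posteriors given $(\mathcal C,\Pi)$ are again products $u\otimes v$, depending on $g$. By independence,
$$
E^t\sum_gD_u\le I(J;\Pi\mid x,\mathcal C)\le B,\qquad E^t\sum_gD_v\le B' .
$$
For a set $\mathcal A$ of transcripts, differentiating the product density gives
$$
\frac{d}{dt}P^t(\Pi\in\mathcal A)=-\frac{E^t(1_{\Pi\in\mathcal A}S)}{1-t},\qquad S=\sum_g\sum_ju_jE_v\{1-L(y_j)\}.
$$
Since $E^tS=0$, the derivative is at most $2E^t\max(S,0)$ in absolute value. By (11), $L\ge0$ and Lemma 3,
$$
S\le\sum_g\left\{\frac{2D_u}{\log h}+2\Lambda(\tau D_uD_v)^{1/2}\right\}+E^t\Big[\frac1w\sum_g\sum_j\{1-L(x_{gj})\}\ \Big|\ \mathcal C,\Pi\Big].
$$
The last term has second moment at most $\Lambda^2K/w$. Apply the Cauchy–Schwarz inequality and integrate over $t$ to obtain (8). ∎

### B.3 Embedding in the covariate shift model

Take integers $K\le p$ and $1\le q\le\min(s,K)$, and an amplitude $1\le\mu\le(\log p)^{1/2}$. Set $w=\lfloor p/K\rfloor$ and $\pi=q/(2K)$. For $n\in\{T,N\}$, put $a=\mu n^{-1/2}$. Let $P_0$ be uniform on $\{-1,1\}^n$, and let $P_a$ be the law of $n$ independent signs with mean $a$.

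The density of $P_a$ is at most $\exp(a\sum_ty_t)$. By Hoeffding's inequality, the event
$$
a\sum_ty_t\le\mu^2+\mu\{2\log(100q)\}^{1/2}
$$
has $P_a$-probability at least $1-1/(100q)$. Let $L$ be the density of $P_a$ conditioned on this event. Then
$$
L\le\Lambda=2\exp[\mu^2+\mu\{2\log(100q)\}^{1/2}],\qquad E_0L^2\le4e^{\mu^2}. \tag{12}
$$
Call $(B,B')$ *insufficient* if every protocol in Lemma 4 with these budgets has $\mathrm{TV}(P_\Pi,R_\Pi)\le1/10$.

**Lemma 5 (Reduction).** Let Assumption 2 hold and let $N$ be large.

a) If $n=T$ and $(B_2+1,B_1+1)$ is insufficient, then $\mathcal R(B_1,B_2)\ge q\mu/\{40(KT)^{1/2}\}$.

b) If $n=N$, $\xi>0$, $K\le s$ and $(B_1+1,B_2+1)$ is insufficient, then $\mathcal R(B_1,B_2)\ge q\mu/\{40(KN)^{1/2}\}$.

*Proof.* Let $X$ be uniform on $\{-1,1\}^p$, let $b(X)=X$, and let $m(z,\gamma)=\gamma(z)$. Label $Kw$ coordinates by pairs $(g,j)$. The others are independent fair signs throughout.

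Call $\iota$ *regular* if $q/4\le\sum_g\iota_g\le q$. This event has probability at least $1/4$. For $q=1$, its probability is $\{1-1/(2K)\}^{K-1}/2$. For $q\ge2$, the binomial median is at least $\lfloor q/2\rfloor$, and Cantelli's inequality gives $\Pr(\sum_g\iota_g\ge q+1)\le1/5$.

1. *Distributions for a).* Give $Z$ the density
$$
1+\tfrac12\sin\Big(K^{-1/2}\sum_gz_{gJ_g}\Big)
$$
relative to the law of $X$. Then
$$
M_{gJ_g}=\tfrac12\sin(K^{-1/2})\cos^{K-1}(K^{-1/2})\ge K^{-1/2}/5 .
$$
Let $\beta_{gJ_g}=a\iota_g$, with all other coefficients zero. If $\iota$ is regular or zero, then $\|\beta\|_1\le1/2$, and we let $Y\in\{-1,1\}$ have conditional mean $X^\top\beta$. Assumption 1 holds. Moreover, $\theta_0=0$ when $\iota=0$, and $\theta_0\ge\theta_*=qa/(20K^{1/2})$ when $\iota$ is regular.

2. *Simulation.* The holder of $J$ can generate the target sample exactly. The holder of $x$ draws fair signs $Y_t$, and uses $Y_t$ times the $t$th entry of $x_{gj}$ as coordinate $(g,j)$ of $X_t$. This is exact when $\iota=0$.

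   Let $\iota$ be regular. Replacing $L\,dP_0$ by $P_a$ changes the law by at most $1/100$ in total variation. The simulated vector $YX$ then has density $\prod_j(1+\beta_jy_j)$, whereas in the model its density is $1+\beta^\top y$. In both cases it is independent of the fair sign $Y$. The $\chi^2$ divergence of the first law from the second is at most
$$
2\Big\{\prod_j(1+\beta_j^2)-1-\|\beta\|_2^2\Big\}\le2\|\beta\|_2^4 .
$$
By Pinsker's inequality, the total variation for $T$ observations is at most $T^{1/2}\|\beta\|_2^2\le s\log p/T^{1/2}=o(1)$.

3. *Testing.* Suppose $\mathcal R(B_1,B_2)<\theta_*/2$. Run a protocol with radius below $\theta_*/2$ on the simulated data, and append one bit indicating whether $\hat\theta>\theta_*/2$. Under $R$, this event has probability at most $0.1$. Under $P$, it has probability at least $\{0.9-0.01-o(1)\}/4>0.2$. This contradicts insufficiency and proves a).

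4. *Distributions for b).* Exchange the roles. The holder of $J$ generates training data with $\gamma_0(X)=K^{-1/2}\sum_gX_{gJ_g}$ and independent sign noise. The coordinates of $Z$ are independent signs, with mean $a\iota_g$ at $(g,J_g)$ and zero elsewhere. For regular $\iota$, the density ratio is at most $e^{qa}\le2$, so Assumption 1 holds, and $\theta_0\ge\theta_*$. The array $x$ is within total variation $1/100$ of the target sample. Step 3 now applies. ∎

### B.4 Main result

*Proof of Theorem 2.*

1. *Upper bound.* Run the protocol with $\nu=1/2$ and reply size a small constant multiple of $B_2/\log p$. For large $C_1$, the reply size is at least one and both budgets are respected. Conditional on $\hat\alpha$ and the covariates, $E_{T_1}(\hat\alpha U)$ is centered with variance $O_p\{(1+\psi)/T\}$. Lemma 1 and $N\lesssim T$ give the bound.

2. *The term $1/N$.* Use the uniform design with $\gamma_0(x)=x_1$, and let the first coordinate of $Z$ have mean $0$ or $N^{-1/2}$. The relative entropy between the two experiments is at most one, so their total variation is below $0.8$. Hence $\mathcal R\ge N^{-1/2}/2$.

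   For the remaining steps, put $k=B_2/\log p$, $\psi=\psi(k)$, $q=s$, $n=T$, $h=p^{\delta/4}$ and $(B,B')=(B_2+1,B_1+1)$. Let $C_2$ be a large constant. Since $w\ge p/(2K)$,
$$
\tau\le2hK/p,\qquad\pi^2K/w\le s^2/p\le p^{-\delta}. \tag{13}
$$

3. *The term $s/(Tk^{1/2})$.* By step 2, we may assume $k\le s^2$. Take $\mu=1$ and $K=\lceil C_2sk^{1/2}\rceil$, which is at most $p$ for large $N$. By (12), $E_0L^2\lesssim1$ and $\Lambda=p^{o(1)}$. Also $\pi^2B\lesssim C_2^{-2}\log p$ and $\pi^2K\le s/k^{1/2}\le\psi$. Thus
$$
\pi^2\tau(B+B')\lesssim\frac hp(s^2\log p+\psi B_1)\lesssim p^{-3\delta/4}\log p ,
$$
$$
\pi^2(\tau BB')^{1/2}=(\pi^2B)^{1/2}(\pi^2\tau B')^{1/2}\lesssim p^{-3\delta/8}\log p .
$$
The right side of (7) is therefore $O(C_2^{-2})+o(1)$. For large $C_2$, Pinsker's inequality shows that the budgets are insufficient. Lemma 5a) gives $\mathcal R^2\gtrsim s^2/(KT)\gtrsim s/(Tk^{1/2})$.

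4. *The term $s\log p/(Tk)$.* This exceeds the previous term only if $k\le\log^2p$, which we assume. Take $K=\lceil C_2sk\rceil\le p$. Choose $\mu=c(\log p)^{1/2}$, with $c>0$ so small that $\Lambda\le p^{\delta/8}$ in (12). Then $\pi B\lesssim C_2^{-1}\log p$. Since $\pi K=s/2$ and $s\log p\le k\psi$,
$$
\pi^2\tau BB'\lesssim\frac hp\,B_1s\log p\le\frac hp\,k\psi B_1\le p^{-3\delta/4}\log^2p .
$$
Together with (13), this makes the right side of (8) $O(C_2^{-1})+o(1)$. For large $C_2$, Lemma 5a) gives $\mathcal R^2\gtrsim s^2\log p/(KT)\gtrsim s\log p/(Tk)$. ∎

## C Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Sufficiency follows from the upper bound in Theorem 2, which does not use the upper restriction on $B_1$. For necessity, pass to a subsequence along which one of the two ratios tends to zero. Enlarging a budget cannot increase $\mathcal R$.

1. *Target budget.* Enlarge $B_2$ to $s(s+\log p)(\log p)/\omega$, where $\omega\to\infty$ and $\omega\le\log p$. Add $C_1s\log p$ to $B_1$. Then $\psi\to\infty$ and $\psi\le2\log p$. Theorem 2 applies with $\delta/2$ in place of $\delta$, and gives $N\mathcal R^2\to\infty$.

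2. *Training budget.* Enlarge $B_1$ to $s(\log p)/\omega$, where $\omega\to\infty$ and $\omega\le\min(s,\log p)$. Take $n=N$, $\mu=1$, $K=s$, $q=\lfloor(s\omega)^{1/2}/C_2\rfloor$, $h=p^{\delta/4}$ and $(B,B')=(B_1+1,B_2+1)$. Then (13) holds, $\pi^2B\lesssim C_2^{-2}\log p$, and $\pi^2K\le\log p$. Hence $\pi^2\tau(B+B')\lesssim p^{-3\delta/4}\log p$. As in step 3 of Section B.4, the budgets are insufficient for large $C_2$. Lemma 5b) gives $N\mathcal R^2\gtrsim q^2/s\gtrsim\omega\to\infty$. ∎

*Proof of Corollary 1.* Constants may now depend on $\zeta$. The approximation condition bounds the $j$th largest absolute coefficient by a constant times $j^{-\zeta-1/2}$. Hence
$$
\sum_j\min(1,T^{1/2}|\beta_j|)\lesssim T^{1/(2\zeta+1)} .
$$
Assumptions 1 and 2 hold with $s$ of this order, after decreasing $\delta$ if necessary, and $\log p=o(s)$. The upper bound in Theorem 2 gives sufficiency.

For necessity, take $s=\lfloor T^{1/(2\zeta+1)}\rfloor$ and enlarge $B_2$ to $s^2(\log p)/\omega$, where $\omega\to\infty$ and $\omega\le\log p$. The coefficient vectors used in step 3 of Section B.4 have at most $s$ nonzero entries and norm at most $(s/T)^{1/2}\le s^{-\zeta}$. They therefore satisfy the approximation condition. That step, with $\delta/2$ in place of $\delta$, bounds the squared minimax radius below by a constant times $\omega^{1/2}/T$. ∎
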